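\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ld}{\mathcal{L}_\delta}

\begin{document}

\title{Rate of divergence of the Monte Carlo pre-calculation in the duality-based Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The duality-based Kalman filter forecasts moments of a stochastic differential equation from $N$ weighted paths of a dual birth-death process. We determine what such a forecast does as $N\to\infty$, for nonlinear polynomial drifts with a strongly connected dependence graph and independent additive noise in every component. For every forecast interval and every initial point with nonzero coordinates, the modulus of the forecast diverges in probability as $\exp[(c+o(1))(\log N)^{\nu}]$. The exponent $\nu$ is given by a linear program, and $c$ by a finite-dimensional minimization. For even moments and nondegenerate Gaussian initial distributions there are three regimes, one of them a power law. The Van der Pol model, on which the filter was demonstrated, lies at the edge of the power-law regime. Its Gaussian forecast diverges as $N^{(\kappa+o(1))/\log\log N}$ with $\kappa e^{\kappa}=\epsilon P_{11}/Q_1$, where $\epsilon$ is the nonlinearity, and $P_{11}$ and $Q_1$ are the initial variance and the noise strength of the hidden variable. All results are asymptotic; the sample size at which the divergence sets in is not estimated.
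\end{abstract}

\maketitle

\section{Introduction}

A moment duality expresses the moments of a diffusion through a particle system; see Ref.~\cite{Jansen} for a survey. Ohkubo showed that a dual birth-death process can be formally attached to any polynomial stochastic differential equation, if its paths carry a sign and a Feynman-Kac weight \cite{Ohkubo2013}. He then built a filter, the DuKF, on this construction \cite{Ohkubo2015}. The dual process is simulated once, and the stored paths replace the forecast ensemble at every measurement. The demonstration on a noisy Van der Pol model used $10^{12}$ paths for each moment. The paper leaves open what determines this cost. It mentions chaos as a possible cause of the difficulties met with the Lorenz system, and importance sampling as a possible remedy.

Earlier rigorous work on such representations mainly gives conditions under which the weight is integrable. This has been done for signed duals of equations with Wright-Fisher noise \cite{AT,BMS}, and for branching representations of nonlinear differential equations \cite{HL,AC,HP}. For additive noise and a cubic drift, Ref.~\cite{Ohkubo2020} observed numerically that summing the dual paths order by order works poorly. The closest negative result known to us concerns a different algorithm, the multilevel Monte Carlo Euler method, which can diverge for a cubic drift \cite{HJK}. None of these works describes the output of the DuKF pre-calculation. What happens to this output when more and more paths are added? Which features of the model control it?

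We answer both questions for nonlinear, strongly connected polynomial drifts with independent additive noise in every component. The weight has an infinite absolute mean. This alone does not settle the matter, because an average of signed, non-integrable variables can still converge in probability. We therefore compute the tail of the weight beyond its leading power, and obtain the rate at which the average $\overline W_N$ of $N$ paths diverges. The rate is governed by a rational number $\gamma>0$, which depends only on the monomials present in the drift.
\begin{itemize}
\item For an initial point with nonzero coordinates, $\log|\overline W_N|\sim c(\log N)^{(1+\gamma)/(2+\gamma)}$, and $c$ is identified.
\item For a nondegenerate Gaussian initial distribution and an even moment, this law persists when $\gamma<1$. The exponent becomes $2/(4-\gamma)$ when $1\le\gamma\le2$, and $|\overline W_N|=N^{\gamma/2-1+o(1)}$ when $\gamma>2$.
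\item The Van der Pol model has $\gamma=2$. For the Gaussian forecast of Ref.~\cite{Ohkubo2015} we find $\log|\overline W_N|\sim\kappa\log N/\log\log N$, with the exact constant $\kappa$.
\end{itemize}
For the Lorenz system these laws do not involve its three parameters, so the divergence is not an effect of chaos.

Section II specifies the models, and Sec.~III recalls the pre-calculation. The tails of the weight are derived in Sec.~IV. Section V turns them into the divergence laws and evaluates the constants in examples. Section VI discusses the limits of the results.

\section{Model}

\subsection{Time-evolution of the state variables}

We consider
\begin{align}
\frac{d}{dt}x_i(t)=b_i(\bm x(t))+\zeta_i(t),\qquad
b_i(\bm x)=\sum_{\bm\alpha}b_{i\bm\alpha}\,\bm x^{\bm\alpha},\qquad i=1,\dots,d,
\label{eq_model}
\end{align}
where the $b_i$ are real polynomials and the $\zeta_i$ are independent white Gaussian noises of strengths $Q_i$. The following assumptions are made throughout.
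\begin{enumerate}
\item[(A1)] $Q_i>0$ for all $i$.
\item[(A2)] Some $b_i$ has degree at least two.
\item[(A3)] The directed graph with an edge $i\to j$ whenever $x_j$ occurs in $b_i$ is strongly connected.
\end{enumerate}
We write $\bm x^{\bm n}=\prod_i x_i^{n_i}$, $|\bm n|=\sum_i n_i$ and $\bm 1=(1,\dots,1)$. The unit vectors are $\bm e_i$. Inequalities and congruences between vectors are componentwise.

\subsection{Initial distributions}

Fix an interval $\tau>0$ and a multi-index $\bm m\ne\bm0$. The quantity to be forecast is the mean of $\bm x(\tau)^{\bm m}$. We call $\bm m$ even if all its components are even. The initial distribution enters through its moments $h(\bm n)=\langle\bm x^{\bm n}\rangle$, and two cases are treated.
\begin{enumerate}
\item[(D)] A Dirac mass at a point whose coordinates are all nonzero.
\item[(G)] A Gaussian distribution with mean $\bm\mu$ and positive definite covariance $P$.
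\end{enumerate}
Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the above data and on auxiliary parameters that are held fixed, but not on the asymptotic variables $\delta$, $\ell$ and $N$.

\subsection{Main example}

The Van der Pol model of Ref.~\cite{Ohkubo2015} is
\begin{align}
b_1=x_2,\qquad b_2=\epsilon(1-x_1^2)x_2-x_1,\qquad\epsilon>0.
\label{eq_vdp}
\end{align}
The demonstration there uses $\epsilon=1$, $Q_1=0.0262$, $Q_2=0.008$ and $\tau=0.2$. Its first forecast is of type (G), with $\bm\mu=(0.1,0.1)$ and $P=\mathrm{diag}[0.1,0.1]$.

\section{Brief review of the pre-calculation}

The dual process $\bm n(t)\in\{0,1,\dots\}^d$ of Refs.~\cite{Ohkubo2013,Ohkubo2015} starts at $\bm m$. Each reaction $\rho$ has a displacement $\bm\Delta_\rho$ and a rate $a_\rho(\bm n)$:
\begin{align*}
&\text{drift reaction, for each } b_{i\bm\alpha}\ne0: & \bm\Delta_\rho&=\bm\alpha-\bm e_i, & a_\rho(\bm n)&=|b_{i\bm\alpha}|\,n_i,\\
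&\text{annihilation, for each } i: & \bm\Delta_\rho&=-2\bm e_i, & a_\rho(\bm n)&=\tfrac12Q_in_i(n_i-1).
\end{align*}
Reactions with zero displacement are counted as events. The process does not explode, since $|\bm n|$ increases by bounded amounts at a rate $O(|\bm n|)$. The Feynman-Kac term is the total rate, $V(\bm n)=\sum_\rho a_\rho(\bm n)$. No $b_i$ is the zero polynomial, and therefore
\begin{align}
c|\bm n|^2\le V(\bm n)\le C|\bm n|^2 .
\label{eq_V}
\end{align}
For Eq.~\eqref{eq_vdp}, the time-evolution operator of Ref.~\cite{Ohkubo2015} gives the following reactions, numbered as there:
\begin{align*}
\begin{array}{c|cccccc}
 & \mathrm{(i)}&\mathrm{(ii)}&\mathrm{(iii)}&\mathrm{(iv)}&\mathrm{(v)}&\mathrm{(vi)}\\ \hline
\bm\Delta_\rho&(-1,1)&(0,0)&(2,0)&(1,-1)&(-2,0)&(0,-2)\\
a_\rho&n_1&\epsilon n_2&\epsilon n_2&n_2&\ \frac12Q_1n_1(n_1-1)\ &\ \frac12Q_2n_2(n_2-1)
\end{array}
\end{align*}

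Let $\sigma$ be the product of the signs of $b_{i\bm\alpha}$ over the drift reactions that occur up to time $\tau$. One path contributes
\begin{align}
W=\sigma\,e^{A}\,h(\bm n(\tau)),\qquad A=\int_0^\tau V(\bm n(t))\,dt,
\end{align}
and the formal duality relation identifies $\E[W]$ with the desired moment. The DuKF tabulates the weights of $N$ independent paths by final state and sign, and combines the table with $h$. Its forecast is therefore
\begin{align}
\overline W_N=\frac1N\sum_{k=1}^NW^{(k)},
\end{align}
where the $W^{(k)}$ are independent copies of $W$. The time-scaling variable of Ref.~\cite{Ohkubo2015} is set to one, as is appropriate for a fixed measurement interval.

\section{Tail of the weight}

\subsection{Basic concept}

We study the two functions
\begin{align}
\psi(\ell)=\ell+\log\Prob(|W|>e^\ell),\qquad
\overline\psi(\ell)=\inf_{0<\delta<1}\left\{\delta\ell+\log\E|W|^{1-\delta}\right\}.
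\label{eq_psi}
\end{align}
Markov's inequality gives $\psi\le\overline\psi$. It thus suffices to bound $\overline\psi$ from above and $\psi$ from below.

The following picture guides the proofs. Because $V$ is the total rate, each completed holding period adds a unit exponential variable to $A$. A weight $e^\ell$ then has probability about $e^{-\ell}$ times the number of ways to accumulate it, and $\psi$ measures this number. Two kinds of path compete. One circulates near a state of size $\sqrt\ell$ during the whole interval. The other grows quickly just before time $\tau$ and collects a large moment $h(\bm n(\tau))$.

The upper bounds use positive test functions, as in the Donsker-Varadhan formula for principal eigenvalues \cite{DV}. The Legendre transform in Eq.~\eqref{eq_psi} is familiar from Kohlbecker's Tauberian theorem \cite{BGT}. That theorem would control only truncated means, so we prove the lower bounds directly.

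\subsection{Paths and test functions}

Define
\begin{align}
\gamma=\min_{\bm w\ge\bm1}\ \max_{\rho:\ \text{drift reaction}}\ \bm w\cdot\bm\Delta_\rho .
\label{eq_gamma}
\end{align}
A \emph{path} is a sequence of reactions, each with a positive rate, together with the states $\bm n_0=\bm m,\bm n_1,\dots$ that it visits. In the jump chain, the step $\rho$ from $\bm n_j$ has probability $a_\rho(\bm n_j)/V(\bm n_j)$.

\begin{lemma}\label{lem_path}
(a) There is a finite sequence of drift reactions, called the pump, that can be performed from every $\bm n\ge\bm m$ and has total displacement $\bm D\ge\bm1$.

(b) The minimum in Eq.~\eqref{eq_gamma} is attained, and $\gamma$ is positive and rational.

(c) There are numbers $\gamma'>0$ arbitrarily close to $\gamma$ that admit an infinite path with the following properties: $|\bm n_j|=\gamma'j+O(1)$; the step from $\bm n_j$ has probability at least $c/(j+1)$; and $\bm n_j\equiv\bm m \pmod 2$ for all $j$ in an infinite arithmetic progression.
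\end{lemma}

\begin{proof}
(a) Choose $j$ with $m_j\ge1$. By (A3), drift reactions can convert a marked particle into one of any species, with all by-products left untouched. Convert a particle of species $j$ into a species that has a reaction with $|\bm\alpha|\ge2$, and perform this reaction. Convert one product into species $j$ and another into species $i$. Repeat for $i=1,\dots,d$.

(b) If the pump has $J_0$ steps, then $J_0\max_\rho\bm w\cdot\bm\Delta_\rho\ge\bm w\cdot\bm D\ge1$. Thus Eq.~\eqref{eq_gamma} is a feasible rational linear program with value at least $1/J_0$.

(c) By linear programming duality, there is a rational probability vector $\pi$ on the drift reactions such that $\sum_\rho\pi_\rho\bm\Delta_\rho$ is nonnegative and has coordinate sum $\gamma$. For a large common denominator $M$, form a block from $M\pi_\rho$ copies of each $\rho$ and one pump. Its displacement is at least $\bm1$. Its increase of $|\bm n|$ per step, $\gamma'$, tends to $\gamma$ as $M\to\infty$. Start with an even number of pumps, making every coordinate larger than the length of the block, and then repeat the block forever. Every coordinate grows linearly in $j$, so Eq.~\eqref{eq_V} gives the bound on the step probabilities. The parity is restored after every second block.
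\end{proof}

For $0<\delta<1$ put
\begin{align*}
\Ld f(\bm n)=\sum_\rho a_\rho(\bm n)f(\bm n+\bm\Delta_\rho)-\delta V(\bm n)f(\bm n),\qquad Z(\delta)=\E\,e^{(1-\delta)A}.
\end{align*}

\begin{lemma}\label{lem_upper}
If $f>0$ and $\Ld f\le\omega f+\Omega$ with constants $\omega,\Omega\ge0$, then
\begin{align*}
\E\left[e^{(1-\delta)A}f(\bm n(\tau))\right]\le e^{\omega\tau}\left[f(\bm m)+\Omega\tau Z(\delta)\right],
\end{align*}
where the last term is omitted if $\Omega=0$.
\end{lemma}

\begin{proof}
The operator $\Ld$ is the generator of the process plus $(1-\delta)V$. Apply Dynkin's formula to $\exp[-\omega t+(1-\delta)\int_0^tV]\,f(\bm n(t))$, stopped on leaving a finite set. Then enlarge the set and use Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem_lower}
Fix $\tau'\in(0,\tau)$. Consider a path through nonzero states $\bm n_0,\dots,\bm n_J$, where $J=I+K$ and $I,K\ge1$. Put $T=\sum_{j<I}1/V(\bm n_j)$. Suppose that $a>0$ and $a+1\le\tau'V(\bm n_j)$ for $I\le j<J$. Given that the jump chain starts with this path, the event $\{A\ge a,\ \bm n(\tau)=\bm n_J\}$ has probability at least
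\begin{align*}
\left(\frac{c}{1+T}\right)^{I}\frac{1}{1+V(\bm n_J)}\ \frac{e^{-a}a^{K-1}}{(K-1)!},
\end{align*}
where $c$ depends only on $\tau$, $\tau'$ and $V(\bm m)$.
\end{lemma}

\begin{proof}
The holding times are $E_j/V(\bm n_j)$, where the $E_j$ are independent unit exponentials, independent of the jump chain. Let $s=(\tau-\tau')/2$ and $s'=\min(1,s/T)$. Require
\begin{align*}
E_j\le s'\ \ (1\le j<I),\qquad \sum_{j=I}^{J-1}E_j\in[a,a+1],\qquad E_J\ge1 .
\end{align*}
The probability of this is at least $(s'/2)^{I}e^{-a-2}a^{K-1}/(K-1)!$. The holding times with indices $1,\dots,J-1$ then have a sum $U\le\tau-s$. Let $s''=\min(s,1/V(\bm n_J))$, and require the initial holding time to lie in $(\tau-U-s'',\tau-U)$. This has conditional probability at least $s''V(\bm m)e^{-\tau V(\bm m)}$. Together the requirements imply the stated event.
\end{proof}

\subsection{Derivation of the variational problem}

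Let $B_i(\bm y)=\sum_{\bm\alpha}|b_{i\bm\alpha}|\bm y^{\bm\alpha}$. For $0<\delta<1$ define
\begin{align}
F_\delta(\bm y)=\sum_{i=1}^d\frac{B_i(\bm y)^2}{2Q_i(\delta y_i^2-1)},\qquad
\lambda(\delta)=\inf\left\{F_\delta(\bm y):\ y_i>\delta^{-1/2}\text{ for all }i\right\}.
\label{eq_lambda}
\end{align}
For $\bm z\ge\bm0$, let $\bar a_\rho(\bm z)$ be the rate $a_\rho$ with $n_i$ replaced by $z_i$ and $n_i(n_i-1)$ by $z_i^2$. Put
\begin{align*}
H(\bm y,\bm z)=\sum_\rho\bar a_\rho(\bm z)\bm y^{\bm\Delta_\rho}=\sum_i\left[\frac{z_iB_i(\bm y)}{y_i}+\frac{Q_iz_i^2}{2y_i^2}\right],\qquad S(\bm z)=\frac12\sum_iQ_iz_i^2 .
\end{align*}
Completing squares shows that $F_\delta(\bm y)=\max_{\bm z}[H(\bm y,\bm z)-\delta S(\bm z)]$. The maximizer is unique and has positive coordinates.

\begin{lemma}\label{lem_var}
The limit
\begin{align}
\Lambda=\lim_{\delta\to0}\delta^{1+\gamma}\lambda(\delta)
\label{eq_Lambda}
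\end{align}
exists in $(0,\infty)$. The infimum in Eq.~\eqref{eq_lambda} is attained at some $\bm y$. If $\bm z$ is the corresponding maximizer, then
\begin{align}
\sum_\rho\bar a_\rho(\bm z)\bm y^{\bm\Delta_\rho}\bm\Delta_\rho=\bm0 .
\label{eq_balance}
\end{align}
As $\delta\to0$, we have $\log y_i=O(\log\delta^{-1})$, $B_i(\bm y)/y_i=O(\delta^{-\gamma/2})$ and $\delta S(\bm z)\sim(1+\gamma)\lambda(\delta)$.
\end{lemma}

\begin{proof}
Let $R=\delta^{-1/2}$. Every admissible $\bm y$ has the form $y_i=R^{w_i}$ with $\bm w\ge\bm1$, so
\begin{align}
F_\delta(\bm y)\ge cR^2\max_{\rho:\ \text{drift reaction}}\bm y^{2\bm\Delta_\rho}\ge cR^{2+2\gamma}.
\label{eq_Flower}
\end{align}
Taking $y_i=2R^{w_i}$ with an optimal $\bm w$ gives $\lambda\le CR^{2+2\gamma}$. By the Tarski-Seidenberg theorem, $\delta^{1+\gamma}\lambda(\delta)$ is a semialgebraic function. Such a function is monotone near $0$ \cite{BCR}, so the limit exists.

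On the set $\{F_\delta\le2\lambda\}$, Eq.~\eqref{eq_Flower} gives $\bm y^{\bm\Delta_\rho}\le CR^\gamma$ for every drift reaction. Multiplying these bounds along the pump gives $y_i\le\bm y^{\bm D}\le(CR^\gamma)^{J_0}$. Also $F_\delta\to\infty$ when some $y_i$ decreases to $R$. Hence the infimum is attained, and the bounds on $\bm y$ hold.

At the minimizer, $\nabla_{\bm y}H(\bm y,\bm z)=\nabla F_\delta(\bm y)=\bm0$, which is Eq.~\eqref{eq_balance}. Since $H$ is convex in $(\log y_1,\dots,\log y_d)$, the point $\bm y$ minimizes $H(\cdot,\bm z)$ on $(0,\infty)^d$. If $\bm y'$ is a minimizer for another value $\delta'$, then
\begin{align*}
\lambda(\delta')\ge H(\bm y',\bm z)-\delta'S(\bm z)\ge\lambda(\delta)-(\delta'-\delta)S(\bm z).
\end{align*}
Take $\delta'=(1\pm\eta)\delta$ and use Eq.~\eqref{eq_Lambda}. Letting $\delta\to0$ and then $\eta\to0$ gives the last claim.
\end{proof}

Now define
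\begin{align}
\varphi(\ell)=\min_{\delta>0}\left[\delta\ell+\tau\Lambda\delta^{-1-\gamma}\right]
=(2+\gamma)\,(\Lambda\tau)^{\frac1{2+\gamma}}\left(\frac{\ell}{1+\gamma}\right)^{\frac{1+\gamma}{2+\gamma}} .
\label{eq_phi}
\end{align}
The minimizer is $\delta_\ell=[(1+\gamma)\Lambda\tau/\ell]^{1/(2+\gamma)}$. Since $H(\bm y,\bm z)=\lambda+\delta S(\bm z)$, Lemma~\ref{lem_var} at $\delta=\delta_\ell$ gives
\begin{align}
\tau S(\bm z)\sim\ell,\qquad \tau H(\bm y,\bm z)\sim\varphi(\ell)\qquad(\ell\to\infty).
\label{eq_match}
\end{align}
Because $\gamma>0$, we also have $\sqrt\ell\log\ell=o(\varphi(\ell))$.

\subsection{Dirac initial distributions}

\begin{proposition}\label{prop_D}
In case (D), $\psi(\ell)\sim\overline\psi(\ell)\sim\varphi(\ell)$ as $\ell\to\infty$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Take $f(\bm n)=\bm y^{\bm n}$, with $\bm y$ from Lemma~\ref{lem_var}. Dropping the drift part of $-\delta V$, we obtain
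\begin{align*}
\frac{\Ld f}{f}\le\sum_i\left[\frac{n_iB_i(\bm y)}{y_i}-\frac{Q_i}{2}(\delta-y_i^{-2})\,n_i(n_i-1)\right]\le\lambda(\delta)+\sum_i\frac{B_i(\bm y)}{y_i}.
\end{align*}
The second inequality uses $n_i(n_i-1)\ge(n_i-1)^2$ for $n_i\ge1$, followed by maximization over $n_i-1$. Lemmas~\ref{lem_upper} and \ref{lem_var} show that $Z(\delta)$ is finite for $0<\delta<1$, and that
\begin{align}
Z(\delta)\le\E\left[e^{(1-\delta)A}\bm y^{\bm n(\tau)}\right]\le e^{(1+o(1))\tau\lambda(\delta)}\qquad(\delta\to0).
\label{eq_Z}
\end{align}
For small $\delta$ we have $|h(\bm n)|^{1-\delta}\le\bm y^{\bm n}$ for all $\bm n$. The choice $\delta=\delta_\ell$ gives $\overline\psi\le(1+o(1))\varphi$.

\emph{Lower bound.} The only property of $h$ that we use is
\begin{align}
|h(\bm n)|\ge e^{-C(1+|\bm n|)}\quad\text{whenever }\bm n\equiv\bm m \pmod 2 .
\label{eq_hlow}
\end{align}
Fix $\eta\in(0,1)$, take $\bm y$ and $\bm z$ at $\delta=\delta_{(1+\eta)\ell}$, and put $g=H(\bm y,\bm z)$. By Eq.~\eqref{eq_balance}, the probabilities $\pi_\rho=\bar a_\rho(\bm z)\bm y^{\bm\Delta_\rho}/g$ define a random walk with steps $\bm\Delta_\rho$ and mean zero. By compactness, it suffices to treat a sequence $\ell\to\infty$ along which $\pi$ tends to a limit $\pi^*$.

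Let $p_q(\pi)$ be the probability that the walk is at its starting point after $q$ steps. We claim that $p_q(\pi^*)>(1-\eta)^q$ for some $q$. Indeed, the mean-zero probability vectors carried by the support of $\pi^*$ form a rational polytope. This polytope therefore contains a rational $\pi'$ with arbitrarily small relative entropy $\mathcal{H}=\sum_\rho\pi'_\rho\log(\pi'_\rho/\pi^*_\rho)$. By Stirling's formula, the words with exactly $q\pi'_\rho$ letters $\rho$ have total probability $e^{-q\mathcal{H}-O(\log q)}$, which proves the claim. Fix such a $q$. By continuity, $p_q(\pi)\ge(1-\eta)^q$ for large $\ell$.

Choose $\bm n^*\equiv\bm m\pmod2$ with $2q+1\le n_i^*-z_i\le2q+3$. By Eq.~\eqref{eq_match}, $|\bm n^*|=O(\sqrt\ell)$. An even number of pumps followed by annihilations leads to $\bm n^*$ in $I=O(\sqrt\ell)$ steps, each of probability at least $c/\ell$.

Every word of length $q$ can be performed from $\bm n^*$. At the states visited we have $n_i\ge z_i+1$, so $a_\rho(\bm n)\ge\bar a_\rho(\bm z)$. At these states also $V\sim S(\bm z)$, uniformly; let $V_+$ be the largest of these values of $V$. Along a word that returns to $\bm n^*$, the factors $\bm y^{\bm\Delta_\rho}$ have product one. Hence the jump chain returns to $\bm n^*$ after $q$ steps with probability at least
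\begin{align*}
(g/V_+)^q\,p_q(\pi)\ge[(1-\eta)g/V_+]^q .
\end{align*}

Put $a=\ell+C\sqrt\ell$, with $C$ so large that $e^a|h(\bm n^*)|>e^\ell$. Let $X=(1-\eta)ga/V_+$, and let $K=X+O(1)$ be a multiple of $q$. Since $a/S(\bm z)\to\tau/(1+\eta)$, Lemma~\ref{lem_lower} applies to the approach to $\bm n^*$ followed by any $K/q$ returning words, with $T=O(\sqrt\ell)$. Summing over these paths gives
\begin{align*}
\Prob(|W|>e^\ell)\ge e^{-\ell-O(\sqrt\ell\log\ell)}\,\frac{X^K}{K!}=e^{-\ell+X-O(\sqrt\ell\log\ell)} .
\end{align*}
By Eq.~\eqref{eq_match}, $X\sim\frac{1-\eta}{1+\eta}\varphi((1+\eta)\ell)$. Let $\eta\to0$.
\end{proof}

\subsection{Gaussian initial distributions}

\begin{proposition}\label{prop_G}
In case (G) with $\bm m$ even, each of $\psi(\ell)$ and $\overline\psi(\ell)$ equals
\begin{align*}
\begin{cases}
(1+o(1))\,\varphi(\ell), & \gamma<1,\\
\ell^{\,2/(4-\gamma)+o(1)}, & 1\le\gamma\le2,\\
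(1-2/\gamma+o(1))\,\ell, & \gamma>2 .
\end{cases}
\end{align*}
For $\gamma=2$ both functions are also $o(\ell)$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $\bm w$ be optimal in Eq.~\eqref{eq_gamma}, write $s=\bm w\cdot\bm n$, and take
\begin{align*}
f(\bm n)=\left[(c_0\delta)^s\,\Gamma(s+1)\right]^{1/\gamma},\qquad M=C_0\,\delta^{-1-\gamma/2}.
\end{align*}
For $s\ge M$, the reaction $\rho$ multiplies $f$ by at most $C(c_0\delta s)^{\bm w\cdot\bm\Delta_\rho/\gamma}$, where $C$ does not depend on $c_0$ or on the large constant $C_0$. We choose first $c_0$ small and then $C_0$ large, so that in particular $c_0\delta s\ge1$.

Drift reactions have $\bm w\cdot\bm\Delta_\rho\le\gamma$. They contribute at most $Cc_0\delta|\bm n|^2\le\delta V/2$ to $\Ld f/f$. Annihilations have $\bm w\cdot\bm\Delta_\rho\le-2$, and contribute at most $C(c_0C_0)^{-2/\gamma}\delta V\le\delta V/2$. Thus $\Ld f\le0$ for $s\ge M$, while $\Ld f\le e^{CM\log M}$ for $s<M$. Note that $M\log M=o(\lambda(\delta))$. By Lemma~\ref{lem_upper} and Eq.~\eqref{eq_Z}, $\E[e^{(1-\delta)A}f(\bm n(\tau))]$ is finite for $0<\delta<1$, and is at most $e^{(1+o(1))\tau\lambda(\delta)}$ as $\delta\to0$.

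Since $|\bm n|\le s$, Gaussian moments satisfy $|h(\bm n)|\le C^{s+1}\Gamma(s+1)^{1/2}$. Hence $\sup_{\bm n}|h|^{1-\delta}/f$ is finite whenever $1-\delta<2/\gamma$, and so is $\E|W|^{1-\delta}$. This proves the upper bounds for $\gamma\ge2$.

For $\gamma<2$, the inequality $X^s\le e^X\Gamma(s+1)$, valid for all $X>0$, bounds the supremum by $\exp(C\delta^{-2/(2-\gamma)})$. Therefore
\begin{align*}
\log\E|W|^{1-\delta}\le(1+o(1))\,\tau\Lambda\delta^{-1-\gamma}+C\delta^{-2/(2-\gamma)} .
\end{align*}
If $\gamma<1$, the first term dominates and we take $\delta=\delta_\ell$. If $1\le\gamma<2$, the right side is $O(\delta^{-2/(2-\gamma)})$ and we take $\delta=\ell^{-(2-\gamma)/(4-\gamma)}$.

\emph{Lower bounds.} For even $\bm n$, $h(\bm n)$ is at least the Gaussian probability of $[1,2]^d$. So Eq.~\eqref{eq_hlow} holds, and the preceding proof settles the case $\gamma<1$.

For $\gamma\ge1$, follow the path of Lemma~\ref{lem_path}(c) for $J$ steps, with $J$ in the arithmetic progression. This has probability at least $e^{-J\log J-O(J)}$, and $\sum_j1/V(\bm n_j)$ is bounded. The state $\bm n_J$ is even, so integration over $[\sqrt J,\sqrt J+1]^d$ gives
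\begin{align*}
\log h(\bm n_J)\ge\ell_J:=\tfrac12\gamma'J\log J-CJ .
\end{align*}

If $\gamma>2$, take the least such $J$ with $\ell_J>\ell$, and apply Lemma~\ref{lem_lower} with $K=a=1$. The result is $\log\Prob(|W|>e^\ell)\ge-(2/\gamma'+o(1))\ell$. Let $\gamma'\to\gamma$.

If $1\le\gamma\le2$, fix $\beta$ with $1/2<\beta<2/(4-\gamma)$. Take $J\sim\ell^\beta$, $I=\lceil\eta J\rceil$ and $a=\ell+1-\ell_J\sim\ell$. For $j\ge I$ we have $V(\bm n_j)\ge c\ell^{2\beta}$, so Lemma~\ref{lem_lower} applies. It gives
\begin{align*}
\psi(\ell)\ge J\log\ell\,\left[\tfrac12\gamma'\beta-\beta+(1-\eta)(1-\beta)+o(1)\right].
\end{align*}
As $\eta\to0$ and $\gamma'\to\gamma$, the constant in the bracket tends to $1-\beta(4-\gamma)/2>0$. Hence $\psi(\ell)\ge\ell^\beta$ for large $\ell$.
\end{proof}

\subsection{The Van der Pol model}

For Eq.~\eqref{eq_vdp}, reaction (iii) forces $\gamma\ge2$, and $\bm w=\bm1$ gives $\gamma=2$. Proposition~\ref{prop_G} places $\psi$ just below linear growth. Its exact order is as follows.

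\begin{proposition}\label{prop_vdp}
Consider Eq.~\eqref{eq_vdp} in case (G), and assume that $|\bm m|$ is even or $\bm\mu\ne\bm0$. Let $\kappa>0$ solve
\begin{align}
\kappa e^\kappa=\frac{\epsilon P_{11}}{Q_1}.
\label{eq_kappa}
\end{align}
Then $\psi(\ell)\sim\overline\psi(\ell)\sim\kappa\ell/\log\ell$.
\end{proposition}

In the excluded case $W=0$, because the reactions preserve the parity of $|\bm n|$.

\begin{proof}
Write $v=P_{11}$.

\emph{Upper bound.} Fix $\eta\in(0,1)$ and put $v_1=(1+\eta)v$. For a sufficiently large $v_2\ge1$, the average $\langle\exp[x_1^2/(2v_1)+x_2^2/(2v_2)]\rangle$ is finite. Since $x^{2n}\le v_i^n\,n!\,e^{x^2/v_i}$, we get
\begin{align*}
h(\bm n)^2\le C\,v_1^{n_1}n_1!\,v_2^{n_2}n_2! .
\end{align*}
Put
\begin{align*}
u=(1+2\eta)ve^{-\kappa},\qquad
\theta=\frac{2\epsilon u}{(1-\eta)\delta Q_1}=\frac{1+2\eta}{1-\eta}\,\frac{2\kappa}{\delta},\qquad M=e^{\kappa/\delta}.
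\end{align*}
We take $\delta$ so small that $\theta\ge1$ and $v_1^{1-\delta}\le(1+2\eta)v$. From $n_1!\ge M^{n_1}e^{-M}$ we have $(n_1!)^{-\delta}\le e^{\delta M-\kappa n_1}$, and therefore
\begin{align}
|h(\bm n)|^{2(1-\delta)}\le Ce^{\delta M}\,u^{n_1}n_1!\,v_2^{n_2}n_2! .
\label{eq_hup}
\end{align}
Define the test function by
\begin{align*}
f(\bm n)^2=u^{n_1}n_1!\,v_2^{n_2}n_2!\ \chi(n_1,\theta n_2),\qquad
\chi(k,X)=e^X\prod_{j=1}^{k}\frac{j}{\max(j,X)} .
\end{align*}
The function $\chi$ is continuous in $X$, with $\chi(k,0)=1$ and $0\le\partial_X\log\chi\le1$ away from the integers. In particular $\chi\ge1$, so Eq.~\eqref{eq_hup} gives $|h|^{1-\delta}\le Ce^{\delta M}f$. Moreover,
\begin{align*}
\frac{f(\bm n+\bm e_1)^2}{f(\bm n)^2}=\frac{u(n_1+1)^2}{\max(n_1+1,\theta n_2)},\qquad
v_2(n_2+1)\le\frac{f(\bm n+\bm e_2)^2}{f(\bm n)^2}\le e^\theta v_2(n_2+1).
\end{align*}
We use these ratios, removing particles before adding any, together with $\max(n_1,\theta n_2)\le\theta|\bm n|$. For $\bm n\ne\bm0$, the terms $a_\rho(\bm n)f(\bm n+\bm\Delta_\rho)/f(\bm n)$ are then bounded as follows:
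\begin{align*}
&\text{(i)}\quad \sqrt{e^\theta v_2(n_2+1)\theta|\bm n|/u}, &&\text{(ii)}\quad\epsilon n_2, &&\text{(iii)}\quad\epsilon u(n_1+2)^2/\theta,\\
&\text{(iv)}\quad\sqrt{u\,n_2(n_1+1)}, &&\text{(v)}\quad Q_1\theta|\bm n|/(2u), &&\text{(vi)}\quad Q_2n_2/2 .
\end{align*}
By the choice of $\theta$, the bound (iii) equals $(1-\eta)\delta Q_1(n_1+2)^2/2$, which is at most $(1-\eta)\delta V+C|\bm n|$. Consequently
\begin{align*}
\Ld f/f\le C\theta e^{\theta/2}|\bm n|-c\delta|\bm n|^2 .
\end{align*}
Thus $\Ld f\le0$ for $|\bm n|\ge M':=C\theta e^{\theta/2}/\delta$, and $\Ld f\le e^{CM'\log M'}$ otherwise. Lemma~\ref{lem_upper} and Eq.~\eqref{eq_Z} yield
\begin{align*}
\log\E|W|^{1-\delta}\le\delta M+CM'\log M'+C\delta^{-3}.
\end{align*}
Since $\eta$ is arbitrary, for each $\kappa'>\kappa$ the left side is at most $e^{\kappa'/\delta}$ for small $\delta$. Take $\delta=\kappa''/\log\ell$ with $\kappa''>\kappa'$. Then $\overline\psi(\ell)\le\kappa''\ell/\log\ell+\ell^{\kappa'/\kappa''}$, which proves the upper bound.

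\emph{Lower bound.} Put $L=\log\ell$ and $\xi=\kappa/(1+\kappa)$. Choose an integer $k\sim\xi\ell/L$ and an even integer $r\sim\xi\ell/L^2$, and let $\bm n^\circ=(2k,r)$.

We first find a final state with a large moment. The event $\sqrt{2kv}\le x_1\le\sqrt{2kv}+1$ has Gaussian probability at least $e^{-k-C\sqrt k}$. Given $x_1$, the event $|x_2|\ge\sqrt r$ has probability at least $e^{-Cr}$, whatever the conditional mean. Hence
\begin{align}
\log h(\bm n^\circ)\ge k\log(2kv/e)+\tfrac12r\log r-C(r+\sqrt k).
\label{eq_hcirc}
\end{align}
If $|\bm m|$ is even, set $\bm n^*=\bm n^\circ$. Otherwise choose $i$ with $\mu_i\ne0$, and use the Gaussian recursion \cite{Willink}
\begin{align*}
\mu_ih(\bm n^\circ)=h(\bm n^\circ+\bm e_i)-\sum_jP_{ij}n^\circ_j\,h(\bm n^\circ-\bm e_j).
\end{align*}
It provides a nearest neighbor $\bm n^*$ of $\bm n^\circ$ with $|h(\bm n^*)|\ge c\,h(\bm n^\circ)/k$. In both cases $|\bm n^*|\equiv|\bm m|\pmod2$. Therefore
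\begin{align*}
K=\tfrac12\left(n_1^*-n_2^*+|\bm m|\right)=k-\tfrac12r+O(1)
\end{align*}
is an integer. We have $r=o(K)$ and $r\log r\sim r\log k\sim K$. So Eq.~\eqref{eq_hcirc} gives $\log|h(\bm n^*)|\ge\ell_*$ for a number
\begin{align*}
\ell_*=K\log(2Kv)+o(K)\sim\xi\ell .
\end{align*}

Next we construct a path to $\bm n^*$. Use reaction (i) to reach $(0,|\bm m|)$. Then repeat the pair (iii), (i), which adds $(1,1)$, until the second coordinate is $n_2^*$. This takes $I=2r+O(1)$ steps in all. The $j$th step has probability at least $c/(j+1)$, and $T$ is bounded. This part of the path thus has probability at least $e^{-2r\log r-O(r)}=e^{-2K+o(K)}$.

Finish with $K$ reactions (iii), which lead to $\bm n^*$. Before the $j$th of them, $cr^2\le V\le2Q_1(j+C_1r)^2$ for a fixed integer $C_1$. Their joint probability is at least
\begin{align*}
\left(\frac{\epsilon n_2^*}{2Q_1}\right)^K\frac1{(K!)^2}\binom{K+C_1r}{K}^{-2}
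=\left(\frac{e^2\epsilon r}{2Q_1K^2}\right)^Ke^{o(K)} .
\end{align*}

Let $a=\ell+1-\ell_*\sim(1-\xi)\ell$. Since $r^2/\ell\to\infty$, Lemma~\ref{lem_lower} applies and supplies the factor $e^{-a}(ea/K)^Ke^{o(K)}$. Multiplying the three factors gives
\begin{align*}
\psi(\ell)\ge K\left[1+\log\left(\frac{\epsilon v}{Q_1}\,\frac{ra}{K^2}\right)+o(1)\right].
\end{align*}
Here $ra/K^2\to(1-\xi)/\xi=1/\kappa$, so the logarithm tends to $\kappa$ by Eq.~\eqref{eq_kappa}. Finally, $K(1+\kappa)\sim\kappa\ell/L$.
\end{proof}

\section{Results}

It remains to show that the signs of different paths do not cancel the large weights.

\begin{theorem}
Assume (A1)--(A3), and let $\tau>0$ and $\bm m\ne\bm0$. Define $\gamma$ and $\varphi$ by Eqs.~\eqref{eq_gamma} and \eqref{eq_phi}. In the following, $o(1)$ denotes a term that tends to zero in probability as $N\to\infty$.

(a) In case (D),
\begin{align*}
\log|\overline W_N|=(1+o(1))\,\varphi(\log N).
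\end{align*}

(b) In case (G) with $\bm m$ even,
\begin{align*}
\log|\overline W_N|=
\begin{cases}
(1+o(1))\,\varphi(\log N), & \gamma<1,\\
(\log N)^{2/(4-\gamma)+o(1)}, & 1\le\gamma\le2,\\
(\gamma/2-1+o(1))\log N, & \gamma>2 .
\end{cases}
\end{align*}
For $\gamma=2$ we also have $|\overline W_N|=N^{o(1)}$.

(c) For the Van der Pol model in case (G), with $|\bm m|$ even or $\bm\mu\ne\bm0$,
\begin{align*}
|\overline W_N|=N^{(\kappa+o(1))/\log\log N},\qquad\kappa e^\kappa=\epsilon P_{11}/Q_1 .
\end{align*}
\end{theorem}

\begin{proof}
Let $\Sigma_N=N\overline W_N$. The function $|x|^{1-\delta}$ is subadditive, so Markov's inequality gives
\begin{align}
\Prob(|\Sigma_N|\ge e^\ell)\le Ne^{-\ell+\overline\psi(\ell)} .
\label{eq_sum_up}
\end{align}
For the other direction, let $\mathcal{Q}(Y;s)$ be the supremum of $\Prob(Y\in\mathcal{I})$ over closed intervals $\mathcal{I}$ of length $s$. The Kolmogorov-Rogozin inequality \cite{Esseen} states that
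\begin{align*}
\mathcal{Q}(\Sigma_N;s)\le C\,[N(1-\mathcal{Q}(W;s))]^{-1/2}
\end{align*}
with an absolute constant $C$. An interval of length $e^\ell/2$ either lies in $[-e^\ell,e^\ell]$ or misses $[-e^\ell/2,e^\ell/2]$. Hence $1-\mathcal{Q}(W;e^\ell/2)\ge\Prob(|W|>e^\ell)$ for large $\ell$, and
\begin{align}
\Prob(|\Sigma_N|\le e^\ell/4)\le C\left[Ne^{-\ell+\psi(\ell)}\right]^{-1/2}.
\label{eq_sum_low}
\end{align}

Fix a small $\eta>0$. In each of the following choices, the plus sign is used in Eq.~\eqref{eq_sum_up} and the minus sign in Eq.~\eqref{eq_sum_low}.
\begin{itemize}
\item For (a), and for (b) with $\gamma<1$, take $\ell=\log N+(1\pm\eta)\varphi(\log N)$.
\item For (b) with $1\le\gamma\le2$, take $\ell=\log N+(\log N)^{2/(4-\gamma)\pm\eta}$. When $\gamma=2$, replace the upper choice by $(1+\eta)\log N$.
\item For (b) with $\gamma>2$, take $\ell=(\gamma/2\pm\eta)\log N$.
\item For (c), take $\ell=\log N+(1\pm\eta)\kappa\log N/\log\log N$.
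\end{itemize}
By Propositions~\ref{prop_D}--\ref{prop_vdp}, both probabilities tend to zero in every case.
\end{proof}

We now evaluate the constants. As before, $R=\delta^{-1/2}$.

\emph{Van der Pol model.} We have $F_\delta\ge\epsilon^2y_1^4/(2Q_2\delta)\ge\epsilon^2/(2Q_2\delta^3)$. The choice $y_1=(1+\eta)R$, $y_2=R/\eta$ attains this bound asymptotically, as $\delta\to0$ and then $\eta\to0$. Thus $\Lambda=\epsilon^2/(2Q_2)$, and in case (D)
\begin{align}
\log|\overline W_N|=(4+o(1))\left(\frac{\epsilon^2\tau}{2Q_2}\right)^{1/4}\left(\frac{\log N}{3}\right)^{3/4}.
\end{align}
This rate involves $Q_2$ and $\tau$, but not $Q_1$. The much faster Gaussian rate involves $Q_1$, but neither $Q_2$ nor $\tau$, so shortening the measurement interval does not change it. For the data in Sec.~II\,C, part (c) covers all five moments in the first forecast of Ref.~\cite{Ohkubo2015}, with $\kappa\approx1.18$.

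\emph{Lorenz system.} Let $b_1=p_1(x_2-x_1)$, $b_2=p_2x_1-x_2-x_1x_3$ and $b_3=x_1x_2-p_3x_3$, with $p_1\ne0$. Then
\begin{align*}
F_\delta\ge\frac{y_1^2}{2\delta}\left(\frac{y_3^2}{Q_2y_2^2}+\frac{y_2^2}{Q_3y_3^2}\right)\ge\frac{1}{\delta^2\sqrt{Q_2Q_3}} .
\end{align*}
The choice $\bm y=R\,(1+\eta,\ Q_3^{1/4}/\eta,\ Q_2^{1/4}/\eta)$ attains this bound in the same sense. So $\gamma=1$ and $\Lambda=(Q_2Q_3)^{-1/2}$, and in case (D)
\begin{align}
\log|\overline W_N|=(3+o(1))\left(\frac{\tau}{\sqrt{Q_2Q_3}}\right)^{1/3}\left(\frac{\log N}{2}\right)^{2/3}.
\end{align}
The parameters $p_1,p_2,p_3$ have dropped out. The law is the same whether the noiseless system is chaotic or has a globally stable equilibrium. In case (G) with $\bm m$ even, the exponent is again $2/3$.

\emph{Scalar equations.} For $b(x)=-x^k$ with $k\ge2$, direct minimization gives $\gamma=k-1$ and $\Lambda=k^k/[2Q_1(k-1)^{k-1}]$. For $k=5$, for example, the Gaussian forecast of the second moment has modulus $N^{1+o(1)}$.

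Finally, consider importance sampling. In every case of the theorem $\psi(\ell)\to\infty$, and so $\E|W|=\infty$. If the paths are drawn from a law $\Prob'$ with $\Prob\ll\Prob'$, the reweighted variable $W\,d\Prob/d\Prob'$ has the same infinite absolute mean. By the converse of the strong law of large numbers, its sample means are almost surely unbounded. A change of the sampling law alone therefore cannot make the pre-calculation converge almost surely.

\section{Concluding remarks}

Under the assumptions of the theorem, adding paths to the pre-calculation eventually makes the forecast arbitrarily large. The exponent of the divergence is fixed by the monomials of the drift and by the type of initial distribution. The rates do not depend on the signs of the coefficients, so a dissipative drift and an explosive one can obey the same law.

These are limit laws. We have not estimated their lower-order terms or the value of $N$ at which they take over. They do not contradict the accurate forecasts reported in Ref.~\cite{Ohkubo2015} at $N=10^{12}$, and they should not be evaluated numerically at that value. They show that such accuracy is a finite-sample effect, comparable to the accuracy of a truncated divergent series. The best sample size, and the error attained there, remain to be determined.

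Some cases are also left open. For general drifts with $1\le\gamma\le2$ and Gaussian data we have found only the exponent, and outside the Van der Pol model the Gaussian results are restricted to even moments. Degenerate noise and drifts that violate (A3) are not covered. The theorem concerns the monomial dual process of Sec.~III, and it does not rule out convergent methods based on other duality relations.

\begin{thebibliography}{99}
\bibitem{Jansen} S. Jansen and N. Kurt, Probab. Surv. \textbf{11}, 59 (2014).
\bibitem{Ohkubo2013} J. Ohkubo, \emph{Extended duality relations between birth-death processes and partial differential equations}, arXiv:1304.4293.
\bibitem{Ohkubo2015} J. Ohkubo, \emph{Nonlinear Kalman filter based on duality relations between continuous and discrete-state stochastic processes}, arXiv:1402.2025.
\bibitem{AT} S. Athreya and R. Tribe, Ann. Probab. \textbf{28}, 1711 (2000).
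\bibitem{BMS} C. Barnes, L. Mytnik, and Z. Sun, \emph{Wright-Fisher stochastic heat equations with irregular drifts}, arXiv:2402.11160.
\bibitem{HL} P. Henry-Labord\`ere, N. Oudjane, X. Tan, N. Touzi, and X. Warin, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{55}, 184 (2019).
\bibitem{AC} A. Agarwal and J. Claisse, \emph{Branching diffusion representation of semi-linear elliptic PDEs and estimation using Monte Carlo method}, arXiv:1704.00328.
\bibitem{HP} Q. Huang and N. Privault, \emph{Probabilistic representation of ODE solutions with quantitative estimates}, arXiv:2502.10644.
\bibitem{Ohkubo2020} J. Ohkubo, \emph{Combinatorics for calculating expectation values of functions in systems with evolution governed by stochastic differential equations}, arXiv:2005.04393.
\bibitem{HJK} M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, \emph{Divergence of the multilevel Monte Carlo Euler method for nonlinear stochastic differential equations}, arXiv:1105.0226.
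\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Proc. Natl. Acad. Sci. USA \textbf{72}, 780 (1975).
\bibitem{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels, \emph{Regular Variation} (Cambridge University Press, Cambridge, 1987), Sec.~4.12.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, Berlin, 1998), Chap.~2.
\bibitem{Willink} R. Willink, Statist. Probab. Lett. \textbf{73}, 271 (2005).
\bibitem{Esseen} C. G. Esseen, Z. Wahrscheinlichkeitstheorie verw. Geb. \textbf{5}, 210 (1966).
\end{thebibliography}

\end{document}
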